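# Reconstruction without Sampling Conditions: the Nearest Manifold to a Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for shape reconstruction usually require data that are good everywhere. We drop this requirement. Given an arbitrary point cloud in $\mathbb R^d$, with $d$ fixed, we look for the closed $k$-manifold nearest to it in Wasserstein distance, among those of reach at least $\tau$ that carry a density between $a$ and $b$. The ratio $b/a$ is bounded, and the answer may miss these three bounds by a constant factor. For hypersurfaces we give a randomized algorithm, polynomial in the input size and in $V=1/(a\tau^k)$, that is within a factor $O(\log^{1/4}V)$ of optimal. At Wasserstein noise level $\varepsilon\tau$, its output agrees with the true hypersurface outside $O(\varepsilon^2V\sqrt{\log V})$ balls of radius $O(\tau)$. It is isotopic to it when $\varepsilon\le cV^{-1/2}$. The algorithm is a reduction to Min-UnCut, and for $d\ge3$ we give a converse reduction. Under the Unique Games Conjecture, a constant factor is therefore NP-hard, already for surfaces in $\mathbb R^3$. For $2\le k\le d-2$, a constant factor is NP-hard unconditionally, and a polylogarithmic factor would put NP in quasi-polynomial time.

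**Key-words:** surface reconstruction, Wasserstein distance, outliers, Min-UnCut, hardness of approximation

## 1 Introduction

Turning a point cloud into a closed surface is a central task of geometry processing, and its higher-dimensional version is a basic step in data analysis. Real data are uneven. Most of the shape is measured well, but here and there a piece is missing, a sheet is duplicated, or stray points have gathered. One would like a method that is accurate on the good part, closes up the rest at nearly the least possible price, and provably does so.

### 1.1 Inference under sampling conditions

The classical reconstruction theorems assume a sample that is Hausdorff-close to the shape [3, 7, 19]. Chazal, Cohen-Steiner and Mérigot [8] replaced sets by measures, and the Hausdorff distance by the Wasserstein distance $W_2$. Their distance to a measure recovers the homotopy type despite outliers, and they asked whether homeomorphic reconstruction can be made robust in the same way. Decluttering methods achieve this under suitable noise models [1, 6].

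These results still rest on a sampling condition. Let a $k$-manifold have reach $\tau$ and carry a probability density at least $a$. Put $V=1/(a\tau^k)$, which is roughly the number of patches of size $\tau$ that make up the manifold. Corollary 4.11 of [8] then requires
$$W_2\le c\,\tau V^{-1/2}.$$
This says that the whole error is too small to destroy a single patch. The condition tightens as the shape grows, and one hole of size comparable to $\tau$ can void the guarantee.

Practical methods work well beyond this range. Some guess a sign for the distance to a measure [18], and others directly minimize a transport cost between the data and a mesh [10, 11]. They have no approximation guarantee. Fefferman, Mitter and Narayanan [14] do treat arbitrary data, with an algorithm exponential in $V$. Their loss is the mean squared distance from the data to the manifold, so it charges nothing for parts of the manifold that are far from the data.

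### 1.2 Contributions

We treat reconstruction as projection, for $W_2$, onto the measures carried by closed manifolds. The ambient dimension and the ratio of the density bounds are fixed. The output may lose a constant factor in reach and density.

- **Hypersurfaces.** On every input, we find in randomized polynomial time a closed embedded hypersurface whose distance to the data is $O(\log^{1/4}V)$ times the optimum (Theorem 3.1). As far as we know, this is the first approximation guarantee for this problem.
- **Inference.** The output is isotopic to the true hypersurface at the noise level of [8]. It remains correct on most of the shape up to noise $c\tau/\log^{1/4}V$ (Corollary 4.2).
- **The obstruction for hypersurfaces.** An algorithm with factor $g$ for Min-UnCut gives factor $O(\sqrt g)$ for reconstruction. Conversely, for $d\ge3$, factor $\gamma$ for reconstruction estimates the optimum of Min-UnCut within $O(\gamma^2)$ (Theorem 5.1). Both reductions change the size polynomially.
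- **Higher codimension.** For $2\le k\le d-2$, reconstruction is as hard to approximate as the nearest codeword problem (Theorem 5.1).

Curves in $\mathbb R^d$ with $d\ge3$ are not covered.

The combinatorial side has precedents. Hoppe et al. [15] related the orientation of normals to Max-Cut. For a given complex, Borradaile, Maxwell and Nayyeri [5] related minimum mod 2 chains in codimension one to Min-UnCut, and Chen and Freedman [9] reduced nearest codeword to homology localization. What is new here is the passage, in both directions and with constant loss, between such problems and optimal transport to a smooth manifold.

The main difficulty is that a patch which closes a hole must take its mass from the data, possibly from far away, and patches of all sizes compete for that mass. We handle this by using the pseudo-distances of [8] with a mass parameter that varies with the scale. We also borrow the patching of local least-squares fits from [14], Donaldson's coloring argument for transversality [12], a greedy rule in the style of [17], and averaging over translated grids as in [21].

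## 2 Background: manifolds, measures and cuts

### 2.1 Reach

A *closed $k$-manifold* is a nonempty compact $C^{1,1}$ submanifold of $\mathbb R^d$ without boundary. It need not be connected or orientable. We write $\mathrm d_M$ for the distance to $M$ and $\mathcal H^k$ for $k$-dimensional area. The *reach* of $M$ is the largest $\tau$ such that every point with $\mathrm d_M<\tau$ has a unique nearest point on $M$. We use the following standard facts [13, 19], with constants depending only on $d$.

- **(R1)** For $p\in M$ and $r\le\tau/2$, we have $cr^k\le\mathcal H^k(M\cap B(p,r))\le Cr^k$.
- **(R2)** The reach is at least $\tau$ if and only if $\mathrm{dist}(q-p,T_pM)\le|q-p|^2/2\tau$ for all $p,q\in M$. In that case $M$ contains a graph over the ball of radius $c\tau$ in $T_pM$, with $C/\tau$-Lipschitz differential.
- **(R3)** If $k=d-1$, then $M$ separates a bounded open set $\Omega$ from its complement. The signed distance $\phi$, negative in $\Omega$, satisfies $|\nabla\phi|=1$ and $|\nabla^2\phi|\le2/\tau$ wherever $|\phi|<\tau/2$.
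- **(R4)** If $|\nabla^2F|\le H$ on $\mathbb R^d$ and $|\nabla F|\ge\theta$ on $\{F=0\}$, then this set has reach at least $\theta/H$. This follows from (R2).

**Lemma 2.1.** *There is $c_0\le1/10$, depending only on $d$, with the following property. Let $M,M'$ be closed $k$-manifolds of reach at least $\tau$, or affine $k$-planes, and let $p\in M$. Suppose that $\mathrm d_{M'}(p)\le c_0^2\tau$, and that $\mathrm d_M\le c_0^2\tau$ on $M'\cap B(p,\tau)$. Then $M'$ meets the normal disk of $M$ at $p$ of radius $c_0\tau$ in exactly one point.*

*Proof.* See Appendix. ∎

### 2.2 The nearest manifold

Write $|\mu|$ for the total mass of $\mu$. For two measures of equal mass, $W_2^2$ is the least value of $\int|x-y|^2\,d\pi$ over transport plans $\pi$ between them. Given a plan, the *local cost* of a set $A$ is
$$e(A)=\int_{\{x\in A\text{ or }y\in A\}}|x-y|^2\,d\pi .$$
If sets $A_i$ have bounded overlap, then $\sum e(A_i)$ is at most a constant times the total cost.

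A *point cloud* is a finitely supported probability measure with rational coordinates and weights.

**Definition 2.2.** Let $\mathcal M_k(\tau,a,b)$ be the set of probability measures $f\,\mathcal H^k|_M$, where $M$ is a closed $k$-manifold of reach at least $\tau$ and $a\le f\le b$. We assume that this set is nonempty, and put
$$\mathrm{opt}(\mu)=\inf_{\nu\in\mathcal M_k(\tau,a,b)}W_2(\mu,\nu),\qquad V=\frac1{a\tau^k}.$$
A *$(\gamma,\lambda)$-reconstruction* of $\mu$ is a manifold $\hat M$ together with a number $\Delta$, such that $\hat M$ carries some $\hat\nu\in\mathcal M_k(\tau/\lambda,a/\lambda,\lambda b)$ with
$$W_2(\mu,\hat\nu)\le\Delta\le\gamma\cdot\mathrm{opt}(\mu).$$

Polynomial time means polynomial in $V$ and in the size of the input. Asking for $\Delta$ is harmless: it can be computed from a fine net of $\hat M$ at the expense of constant factors (§3.6).

### 2.3 Cuts and codes

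*Min-UnCut* asks for a bipartition of a graph that minimizes the number of edges with both ends on the same side. On $N$ vertices it has a randomized polynomial-time $O(\sqrt{\log N})$-approximation [2]. Under the Unique Games Conjecture, estimating its optimum within any constant factor is NP-hard [16]. A recent preprint [20] announces this hardness unconditionally; we do not rely on it.

A system of constraints $s_is_j=\pm1$ on signs, with positive integer weights, reduces to Min-UnCut. Replace a constraint of weight $w$ by $w$ disjoint paths, of length two for $+1$ and three for $-1$.

The *nearest codeword problem* asks for the least Hamming weight of a solution of $A\xi=y$ over $\mathbb F_2$. Estimating it within any constant factor is NP-hard. Estimating it within $2^{\log^{1/2-\varepsilon}N}$ in polynomial time, for some $\varepsilon>0$, would put NP in quasi-polynomial time [4].

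## 3 The nearest hypersurface to a measure

**Theorem 3.1.** *Fix $d\ge2$ and $\beta\ge1$, and let $k=d-1$ and $b\le\beta a$. There are constants $C,\lambda$ with the following property. Suppose that a bipartition within a nondecreasing factor $g(N)$ of optimal for Min-UnCut can be found in (randomized) polynomial time. Then a $(\gamma,\lambda)$-reconstruction of any point cloud $\mu$ can be computed in (randomized) polynomial time, with*
$$\gamma=C\,g(CV^4)^{1/2}.$$
*In particular one can take $\gamma=C\log^{1/4}(2+V)$. When $\mathrm{opt}(\mu)\le\tau V^{-1/2}/C$, one can take $\gamma=C$.*

The algorithm fits a function, known only up to sign, wherever the data are dense. It chooses the signs by solving an instance of Min-UnCut, makes two repairs, and outputs the zero set of a blend of the signed functions.

### 3.1 Normalization

Set $\Lambda=100d+1$ and $R=10d\Lambda$. Let $\kappa\in(0,1)$ be a small constant depending only on $d$, and let $\eta$ be a small constant, chosen last. The notation $O(\cdot)$ hides constants depending only on $d$ and $\beta$. The constants $c,C$ may also depend on $\eta$.

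Rescale lengths and masses so that $\tau=1/\eta$ and $a=1$. Then $|\mu|=\eta^{-k}V$. Fix any competitor $\nu$, carried by a hypersurface $M$, with $\Omega$ and $\phi$ as in (R3). The competitor appears only in the analysis. By (R1), we may assume that $\nu(B(p,1))\ge2\kappa$ for all $p\in M$.

We use half-open dyadic cubes $Q$ of side $\ell_Q\in\{1,2,4,\dots\}$, and write $tQ$ for the concentric dilate. Unit cubes are denoted $u,v$, and $z_u$ is the center of $u$. Distances between unit cubes are measured between centers. Two unit cubes are *adjacent* if their closures meet.

By (R1), $\nu$ gives each unit cube a mass at most a known constant $\beta_1=O(1)$. Solve the transportation problem that sends the atoms of $\mu$ to closed unit cubes, at most $\beta_1$ to each, placing mass at the nearest point of the receiving cube. Each atom needs only its $1+\lceil|\mu|/\beta_1\rceil$ nearest cubes, so the problem has polynomial size. Its optimal cost is at most $W_2^2(\mu,\nu)$. By the triangle inequality we may replace $\mu$ by the result, and so assume that
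$$\mu(u)=O(1)\quad\text{for every }u.$$

Let $n$ be the number of atoms, let $E=W_2^2(\mu,\nu)$, and let $\pi$ be an optimal plan. Its pairs are written $(x,y)$, with $x\in M$. The balls of radius $cn^{-1/k}$ around the atoms have total $\nu$-mass at most $\kappa$, so
$$E\ge c\,n^{-2/k}.\tag{1}$$
Choose $h\le\eta^2$, with $1/h$ a polynomially bounded integer, such that $|\mu|h^4\le n^{-2/k}$.

### 3.2 Local fits

A dyadic cube $Q$ is *heavy* if $\mu(\Lambda Q)\ge\kappa\ell_Q^k$, and *light* otherwise. For a light unit cube, set $g_u=1$.

For a heavy unit cube, consider the tensor-product quadratic splines of mesh $h$ on $z_u+[-R,R]^d$. Call such a spline $g$ *admissible* if:

- all second differences of its B-spline coefficients, pure or mixed, are at most $2\eta h^2$ in absolute value;
- $|g(z_u)|\le R$;
- $\nabla g(z_u)$ is within $\eta$, in each coordinate, of a vector in a fixed finite $\eta/4$-net of the unit sphere.

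An admissible spline has second derivatives $O(\eta)$. Hence it is $2$-Lipschitz, and $O(\eta)$-close in $C^1$ to its affine Taylor polynomial at $z_u$.

Let $B_u=B(z_u,R)$, and let $g_u$ minimize $\int_{B_u}g^2\,d\mu$ among admissible splines. This takes a bounded number of convex quadratic programs. For adjacent $u,v$, define
$$\sigma_{uv}=\operatorname{sign}\int_{u\cup v}g_ug_v\,dx,\qquad\operatorname{sign}0=+1.$$

Call $u$ *clean* if $e(B_u)\le\eta^2$. At most $CE$ cubes are not clean.

**Lemma 3.2.** *Each clean cube $u$ has a sign $s_u^*$ such that the following hold.*

*(i) If $u$ is light, then $\mathrm d_M(z_u)\ge40d$, and $s_u^*$ is the sign of $\phi(z_u)$.*

*(ii) If $u$ is heavy, then $\mathrm d_M(z_u)\le R/4$, $\|s_u^*g_u-\phi\|_{C^1(B_u)}=O(\eta)$, and*
$$\int_{B(z_u,R/2)}g_u^2\,d\nu=O\big(e(B_u)+h^4\big).\tag{2}$$

*(iii) If $u,v$ are clean and adjacent, then $\sigma_{uv}=s_u^*s_v^*$.*

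*Proof.* Of the mass that starts or ends in $B_u$, at most $\eta^2<\kappa$ moves farther than $1$.

(i) If some $p\in M$ were within $40d$ of $z_u$, then mass at least $\kappa$ from $B(p,1)$ would land in $\Lambda u$. So $u$ would be heavy.

(ii) Some of the mass of $\mu$ in $\Lambda u$ comes from within distance $1$, which gives $\mathrm d_M(z_u)\le R/4$. By (R3), the spline whose coefficients are the values of $\phi$ at the centers of the B-splines is admissible, and it is uniformly $O(h^2)$-close to $\phi$. Therefore
$$\int_{B_u}g_u^2\,d\mu\le2\int_{B_u}\mathrm d_M^2\,d\mu+O(h^4)\le2e(B_u)+O(h^4).$$
Take a pair $(x,y)$ with $x\in B(z_u,R/2)$. If $y\in B_u$, then $g_u(x)^2\le2g_u(y)^2+8|x-y|^2$. Otherwise $g_u(x)^2\le(2R)^2\le16|x-y|^2$. Integrating against $\pi$ gives (2).

Let $p\in M$ be nearest to $z_u$. Near $p$, the hypersurface contains a graph that is $O(\eta)$-close to the unit disk of its tangent plane. The right side of (2) is $O(\eta^2)$, and $\nu\ge\mathcal H^k|_M$. So the affine Taylor polynomial of $g_u$ has $L^2$ norm $O(\eta)$ on this disk. Its gradient has norm $1+O(\eta)$. Up to sign and an error $O(\eta)$, it therefore equals $\langle\nabla\phi(p),\cdot-p\rangle$, and so does $\phi$ on $B_u$.

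(iii) If both cubes are heavy, then $s_u^*s_v^*\int g_ug_v=\int\phi^2+O(\eta)>0$. If one is light, then $\phi$ has constant sign and $|\phi|\ge1$ on $u\cup v$. Both $s_u^*g_u$ and $s_v^*g_v$ have that sign there. ∎

### 3.3 The signing problem

Large empty regions must receive a single sign, so we group unit cubes into *nodes*.

- If $u$ is heavy, put $P(u)=u$.
- If $u$ is light, let $P(u)$ be the last cube before the first heavy one in the chain formed by $u$ and its dyadic ancestors.
- If that chain contains no heavy cube, put $P(u)=\infty$, a node of infinite side.

A finite node is heavy or has a heavy parent, so
$$\mu(3\Lambda P)\ge\kappa\ell_P^k.\tag{3}$$
There are thus at most $C|\mu|/\ell^k$ nodes of side $\ell$, and at most $CV$ in all.

Give each node a variable $s_P=\pm1$. Each adjacent pair $u,v$ with $P(u)\ne P(v)$ generates the constraint
$$s_{P(u)}s_{P(v)}=\sigma_{uv},\qquad\text{of weight }\min(\ell_{P(u)},\ell_{P(v)})^{k+2}.$$
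Identical constraints are kept only once. The weight is the price of carrying enough mass to cover the boundary of the smaller node.

Suppose that $P=P(u)$ is the smaller node, and let $Q$ be the dyadic cube of side $\ell_P$ containing $v$. Then $Q$ touches $P$ and determines $P(v)$, and $Q\ne P$. This has two consequences. Each node is the smaller node of boundedly many constraints, and the pair $u,v$ touches $\partial P$.

**Proposition 3.3.** *Some choice of signs violates constraints of total weight at most $CE$.*

*Proof.* For a dyadic cube $Q$, let $m(Q)=-1$ if more than half of $Q$ lies in $\Omega$, and $m(Q)=+1$ otherwise. Give a finite light node $P$ the sign $m(P)$, and a clean heavy node $u$ the sign $s_u^*$. Give all other nodes the sign $+1$. Note that $m(u)=s_u^*$ when $u$ is clean and light.

Call a light cube $L$ of side $\ell$ *mixed* if both $\Omega$ and its complement have volume at least $2^{-d-1}\ell^d$ in $3L$. For $\kappa$ small, the relative isoperimetric inequality then gives $\nu(3L)\ge2\kappa\ell^k$. Since $\mu(\Lambda L)<\kappa\ell^k$, mass at least $\kappa\ell^k$ leaves $3L$ and travels at least $\ell$. Hence
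$$\kappa\sum_{L\text{ mixed}}\ell_L^{k+2}\le\int\sum_{L:\ x\in3L,\ \ell_L\le|x-y|}\ell_L^2\ d\pi(x,y)\le CE.\tag{4}$$

Take a violated constraint, generated by $u,v$, with $P=P(u)$ the smaller node. The constraints for which $\ell_P=1$ and one of $u,v$ is not clean have total weight at most $CE$. For any other, we claim that there is a mixed cube $L$ with $\ell_L\ge\ell_P$ and $P\subset3L$.

Let $Q$ be the cube of side $\ell_P$ containing $v$.

- If $\ell_P=1$, then $P$ has the sign $s_u^*$. By Lemma 3.2(iii), the sign of $P(v)$ differs from $s_v^*$. So $Q=v$ is light, and the sign of $P(v)$ differs from $m(Q)$.
- If $\ell_P>1$, then $u,v,Q$ are light and $\sigma_{uv}=+1$. Either $m(Q)\ne m(P)$, in which case $L=Q$ is mixed, or again the sign of $P(v)$ differs from $m(Q)$.

When the sign of $P(v)$ differs from $m(Q)$, the value of $m$ changes along the chain of light cubes from $Q$ to $P(v)$. This also holds for $P(v)=\infty$, because $m=+1$ on very large cubes. The first cube of the chain at which $m$ changes is mixed. This proves the claim.

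Now fix a mixed cube $L$ of side $\ell$, and consider the nodes $P\subset3L$ of side $t\le\ell$. If $t\le\ell/6$, then $3\Lambda P\subset\Lambda L$. By (3), and since $L$ is light, there are at most $C\ell^k/t^k$ such nodes. The same bound is trivial for $t>\ell/6$. So the weight charged to $L$ is at most $C\sum_{t\le\ell}\ell^kt^2\le C\ell^{k+2}$, and (4) concludes the proof. ∎

There are at most $CV$ constraints, each of weight at most $CV^3$. The algorithm solves the corresponding instance of Min-UnCut approximately, after first testing whether the optimum is zero. It flips all signs if necessary so that $s_\infty=+1$, and puts $s_u=s_{P(u)}$. The violated weight $J$ satisfies
$$J\le C\,g(CV^4)\,E,\qquad\text{and}\quad J=0\ \text{ if }E\le c.\tag{5}$$

### 3.4 Two repairs

**Competition between scales.** Call a node *active* if it is the smaller node of a violated constraint, counting both nodes in case of a tie. Then
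$$\sum_{P\text{ active}}\ell_P^{k+2}\le2J.$$
A piece of surface may appear along $\partial P$, and (3) provides enough mass nearby. However, active nodes of many sizes could all claim the same mass.

Call an active node *rich* if $\mu(10\Lambda P)\ge\ell_P^{k+2}$, and *poor* otherwise. A rich node needs only a fraction $\ell_P^{-2}$ of the mass around it, and these fractions are summable over scales. Around a poor node there is so little mass that we can afford to discard the signs.

Go through the poor nodes by decreasing size, and select greedily a family $\mathcal P$ for which the cubes $3\Lambda P$ are disjoint. Every poor node lies in
$$Z=\bigcup_{P\in\mathcal P}9\Lambda P.$$
Reset $s_u=+1$ for all light unit cubes $u\subset Z$.

**Isolated mass.** Mass that lies in light cubes must also find a surface nearby. For a light cube with $\mu(u)>0$, let $r_u$ be the least radius of a closed ball around $z_u$ with mass at least $\kappa$. This is essentially the pseudo-distance $\delta_{\mu,\kappa}(z_u)$ of [8]. Note that $r_u\ge50d$.

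**Lemma 3.4.** *We have $\sum_u\mu(u)r_u^2\le CE$. Moreover, one can compute a set of light cubes, called light seeds, with the following properties.*

*(i) Each light cube $u$ of positive mass has a target within distance $9r_u$. The target is a heavy cube or a light seed, and no target is assigned mass more than $3$.*

*(ii) Each light seed $v$ has a measure $\mu_v$ of mass at least $\kappa$, such that $\sum\mu_v\le2\mu$ and $\sum_v\int(1+|y-z_v|^2)\,d\mu_v\le CE$.*

*In particular there are at most $CE$ light seeds.*

*Proof.* For $x\in M$, let $\bar e(x)$ be the cost of moving the mass of $\nu$ in $B(x,1)$. Then $\int\bar e\,d\nu\le CE$. By Markov's inequality, the closed ball of radius $1+\sqrt{\bar e(x)/\kappa}$ around $x$ has $\mu$-mass at least $\kappa$. For a pair $(x,y)$ with $y\in u$, this gives
$$r_u\le\sqrt d+|x-y|+1+\sqrt{\bar e(x)/\kappa}.$$
Since $\sqrt d+1\le r_u/2$, squaring and integrating proves the first claim.

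Process the cubes by increasing $r_u$. Assign $u$ to an existing *site* within distance $6r_u$ whose assigned mass is still below $1$, if there is one. Otherwise make $u$ a site and assign it to itself. A site is *full* if its final mass is at least $1$. All sites end with mass below $2$. Two sites $v,v'$ that are not full are more than $6\max(r_v,r_{v'})$ apart.

If a non-full site $v$ has a full site or a heavy cube within distance $3r_v$, close it and redirect its cubes there. By the separation above, no target receives cubes from two closed sites. The sites that remain are the light seeds, and (i) follows.

For a full seed, let $\mu_v$ be the mass originally assigned to it. These measures satisfy (ii) by the first claim.

For a non-full seed, let $\mu_v$ be a part of $\mu$ of mass $\kappa$ in $\overline B(z_v,r_v)$. Let $u$ be a cube of positive mass that meets this ball. It is light, since $v$ was not closed. We claim that $r_u\ge r_v/6$. Otherwise $u$ was assigned to a site $v'\ne v$ within $3r_v$ of $v$. This site can be neither full, since $v$ was not closed, nor non-full, by separation.

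Hence $\kappa r_v^2\le36\sum\mu(u)r_u^2$, where the sum runs over the cubes meeting the ball. These families of cubes are disjoint for distinct non-full seeds. This proves (ii). ∎

Finally, make a heavy cube $u$ a *heavy seed* unless the numbers $s_vg_v(z_v)$, for $v$ within distance $R/2$ of $u$, include both a value $\ge1/2$ and a value $\le-1/2$.

### 3.5 The surface

Set $f_u(x)=x_1-(z_u)_1$ if $u$ is a seed of either kind, and $f_u=s_ug_u$ otherwise. Fix a translation-invariant partition of unity $(\chi_u)$ that is piecewise polynomial and of class $C^2$, with $\chi_u=1$ on $\frac12u$ and $\chi_u=0$ outside $\frac32u$.

**Lemma 3.5.** *There is $\theta>0$, depending only on $d$, with the following property. Let $\alpha_u$ be affine functions with $|\alpha_u(z_u)|\le R$ and $|\nabla\alpha_u|\le2$, almost all equal to $1$, and let $F_0=\sum\chi_u\alpha_u$. One can compute in polynomial time a piecewise polynomial function $\Psi$ with $|\Psi|+|\nabla\Psi|+|\nabla^2\Psi|\le1/100$ and*
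$$|F_0+\Psi|+|\nabla(F_0+\Psi)|\ge\theta\quad\text{everywhere.}$$
*Moreover, $\Psi=0$ on every cube $u$ such that $|F_0|+|\nabla F_0|\ge1/8$ on the closure of $3u$.*

*Proof.* See Appendix. ∎

Apply the lemma to the affine Taylor polynomials of the $f_u$ at $z_u$. The output is
$$\hat M=\{F=0\},\qquad F=\sum_u\chi_uf_u+\Psi .$$
The function $F$ is $O(\eta)$-close to $F_0+\Psi$ in $C^1$, has bounded second derivatives, and equals $1$ outside a bounded set. Choose $\eta$ small compared with $\theta$. By (R4), $\hat M$ is then a compact hypersurface of reach at least $c$.

The function $F$ changes sign inside every seed. If a heavy cube is not a seed, then either there is a seed within $R/2$ of it, or $F$ takes both signs within that distance. So **every heavy cube and every seed is within distance $R$ of $\hat M$**. In particular $\hat M$ is nonempty.

### 3.6 The transport plan

Call a unit cube a *defect* if it is not clean, or is a light seed, or lies in $Z$, or belongs to an adjacent pair whose constraint was violated before the reset. We claim that
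$$\#\{\text{heavy cubes within distance }3R\text{ of a defect}\}\le C(E+J).\tag{6}$$
There are at most $CE$ defects of the first two kinds. Defects of the last kind touch the boundary of an active node, so there are at most $C\sum\ell_P^k\le CJ$ of them. For $P\in\mathcal P$, the cube $9\Lambda P$ contains at most $C\mu(10\Lambda P)\le C\ell_P^{k+2}$ heavy unit cubes, because $P$ is poor. At most $C\ell_P^k$ further cubes lie within $3R$ of it. This proves (6).

Call a cube *regular* if there is no defect within distance $2R$. Let $M_{\rm reg}$ be the part of $M$ in regular cubes. A clean cube that meets $M$ is heavy, so (6) gives
$$\nu(M\setminus M_{\rm reg})\le C(E+J).\tag{7}$$

**Lemma 3.6.** *There is an injective map $\Phi:M_{\rm reg}\to\hat M$, with Jacobian in $[1/2,2]$, such that $\int_{M_{\rm reg}}|\Phi(x)-x|^2\,d\nu\le CE$. Its image contains $\hat M\cap u$ whenever $u$ and all cubes adjacent to it are regular.*

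*Proof.* Let $u$ be regular. The cubes within $2R$ of $u$ are connected under adjacency. By Lemma 3.2(iii), $s_v/s_v^*$ is constant on them. By symmetry we may suppose that it equals $1$.

Let $v$ be a heavy cube within $R$ of $u$. By Lemma 3.2(ii), $M$ passes within $R/4$ of $z_v$. So within $R/2$ of $v$ there are cubes whose centers have $\phi\ge1$ and cubes whose centers have $\phi\le-1$. By Lemma 3.2, $v$ is not a seed.

Thus $\sum\chi_vf_v=\sum\chi_vs_v^*g_v$ on $B(z_u,R-\sqrt d)$. Where $|\phi|\le1$, only heavy cubes contribute, and the sum is $O(\eta)$-close to $\phi$ in $C^1$. Where $|\phi|\ge1/2$, every contributing $s_v^*g_v$ has the sign of $\phi$ and absolute value at least $1/4$. By the last clause of Lemma 3.5, $\Psi=0$ on $B(z_u,R/2)$.

Consequently, the zeros of $F$ in this ball lie within $1/2$ of $M$. For $x\in M\cap3u$, the function $F$ has exactly one zero $\Phi(x)$ on the normal segment of half-length $1/2$ at $x$, and
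$$|\Phi(x)-x|\le2|F(x)|=O(\eta).$$
The normals of $\hat M$ are $O(\eta)$-close to $\nabla\phi$, so the Jacobian of $\Phi$ is $1+O(\eta)$. The normal segments are disjoint, so $\Phi$ is injective. This also gives the statement about the image.

Finally, $F(x)^2\le\sum\chi_v(x)g_v(x)^2$ on $M_{\rm reg}$, and only clean heavy cubes contribute. Summing (2) over them bounds the integral by $C(E+|\mu|h^4)$. By (1) and the choice of $h$, this is at most $CE$. ∎

*Proof of Theorem 3.1.* We build two transport plans and then combine them.

*A plan with bounded density.* The part of $\mu$ that $\pi$ pairs with $M_{\rm reg}$ is sent to $M_{\rm reg}$ and then moved by $\Phi$. This costs at most $CE$, and produces a density between $1/2$ and $2\beta$ on $\Phi(M_{\rm reg})$.

The rest of $\mu$ has mass at most $C(E+J)$, by (7). Its part in a heavy cube is assigned to that cube, and its part in a light cube is assigned to the target given by Lemma 3.4. Each receiving cube gets bounded mass. Spread that mass uniformly on $\hat M\cap B(p,1)$, for some $p\in\hat M$ within $R$ of the cube. By (R1), the resulting density is bounded. The cost is at most $C(E+J)+C\sum\mu(u)r_u^2\le C(E+J)$.

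*A plan that covers the remaining surface.* Let $q\in\hat M\setminus\Phi(M_{\rm reg})$, and consider the cubes $v$ with $\chi_v(q)\ne0$. They are pairwise adjacent, and by Lemma 3.6 they are within $3R$ of a defect. Since $F(q)=0$ and $|\Psi|\le1/100$, one of the following holds:

- one of them is heavy;
- one of them is a light seed;
- two of them are light and have opposite signs.

In the last case, the two cubes cannot both lie in $Z$. If exactly one does, they touch $\partial(9\Lambda P)$ for some $P\in\mathcal P$. If neither does, they generate a violated constraint whose smaller node is not contained in $Z$. That node is rich, and they touch its boundary.

So $\hat M\setminus\Phi(M_{\rm reg})$ can be partitioned into pieces of four kinds. We give each piece a *reservoir*.

| Piece lying near | Area at most | Reservoir |
|---|---|---|
| a heavy cube $v$ counted in (6) | $C$ | $\mu$ restricted to $\Lambda v$ |
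| a light seed $v$ | $C$ | $\mu_v$ |
| $\partial P$, with $P$ active and rich | $C\ell_P^k$ | $\ell_P^{-2}\mu$ restricted to $10\Lambda P$ |
| $\partial(9\Lambda P)$, with $P\in\mathcal P$ | $C\ell_P^k$ | $\mu$ restricted to $3\Lambda P$ |

Each reservoir has mass at least $c$ times the area of its piece. The sum of all reservoirs is at most $C\mu$. For the third row this uses $\sum_\ell\ell^{-2}<\infty$, and for the fourth it uses disjointness.

For a small constant $c'$, give every piece the density $c'$, drawn proportionally from its reservoir. This uses a measure $\mu'\le\mu/2$. The first row costs at most $C(E+J)$ by (6), and the second at most $CE$ by Lemma 3.4. Each piece in the last two rows costs at most $C\ell_P^{k+2}$, for a total of at most $CJ$.

*Combining the plans.* Move $\mu'$ by the second plan. Move $\mu-\mu'\ge\mu/2$ by the first plan, scaled down proportionally at each atom. The result has density between $c$ and $C$ on all of $\hat M$, and the cost is at most $C(E+J)$. The competitor $\nu$ was arbitrary, so (5) gives the stated factors.

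It remains to compute $\Delta$. Take $\epsilon$ small, with $1/\epsilon$ polynomial and $\epsilon^2|\mu|\le n^{-2/k}$. Evaluating $F$ on a fine grid yields an $\epsilon$-separated set that is within $\epsilon/10$ of $\hat M$ and $2\epsilon$-dense in it. Its Voronoi cells on $\hat M$ have diameter at most $C\epsilon$ and area comparable to $\epsilon^k$.

Solve the transportation problem from the input measure to this set, with each point receiving mass in $[c\epsilon^k,C\epsilon^k]$. Spreading these masses over the cells gives $\hat\nu$. Let $\Delta$ be the square root of the optimal cost, plus $C\epsilon|\mu|^{1/2}$. By (1), the added term affects only the constants. Undoing the normalization proves the theorem. ∎

## 4 Applications to geometric inference

Two manifolds that are close in Wasserstein distance need not have the same topology. However, they can differ in only a few places.

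**Proposition 4.1.** *Let $\nu,\nu'\in\mathcal M_k(\tau,a,\infty)$ be carried by $M,M'$, in any codimension. There are*
$$N\le C\,V\,W_2^2(\nu,\nu')/\tau^2$$
*balls of radius $2\tau$ outside which $M'$ is a normal graph over $M$. That is, outside these balls, every normal disk of $M$ of radius $c_0\tau$ whose center is also outside them meets $M'$ exactly once, and every point of $M'$ is within $c_0^2\tau$ of $M$. The Betti numbers of $M$ and $M'$ differ by at most $CN$. If $N=0$, the two manifolds are isotopic. The constant $C$ depends only on $d$.*

*Proof.* Let $r=c_0^2\tau$. Call a point of either manifold a *mismatch* if it is farther than $r$ from the other. By (R1), the ball of radius $r/2$ around a mismatch has local cost at least $ca\tau^{k+2}$. So a maximal $\tau$-separated set $p_1,\dots,p_N$ of mismatches has the stated size.

Lemma 2.1 applies at every point of $M$ outside the balls $B(p_i,2\tau)$. If $N=0$, sliding along the normal disks gives an isotopy.

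For the Betti numbers, let $X$ be a maximal $r$-separated subset of $M$, and let $X_0$ be its part outside the balls $B(p_i,\tau)$. Form $X'$ by adding to $X_0$ a maximal $r$-separated subset of $M'\cap\bigcup B(p_i,2\tau)$. Then $X$ and $X'$ are within Hausdorff distance $2r$ of $M$ and $M'$ respectively.

By the reconstruction theorem [8, Theorem 4.6], applied with $\alpha=1/2$, their $32r$-offsets are homotopy equivalent to $M$ and $M'$. The nerves of these two unions of balls have bounded degree and share the full subcomplex on $X_0$. Each has at most $CN$ other vertices, hence at most $CN$ other simplices. ∎

**Corollary 4.2.** *In the setting of Theorem 3.1, suppose that $W_2(\mu,\nu)\le\varepsilon\tau$, where $\nu\in\mathcal M_{d-1}(\tau,a,b)$ is carried by $M$. Then the output $\hat M$ is a normal graph over $M$ outside at most*
$$C\varepsilon^2V\sqrt{\log(2+V)}$$
*balls of radius $2\tau$. The same quantity bounds the error on every Betti number. If $\varepsilon\le cV^{-1/2}$, then $\hat M$ is isotopic to $M$.*

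*Proof.* We have $W_2(\nu,\hat\nu)\le(1+\gamma)\varepsilon\tau$. Apply Proposition 4.1 with the parameters $\tau/\lambda$ and $a/\lambda$. In the last case $\gamma$ is a constant, so $N<1$. ∎

The area of $M$ is comparable to $V\tau^k$. So the fraction of $M$ that is reconstructed incorrectly is $O(\varepsilon^2\sqrt{\log V})$, wherever the errors in the data are placed.

## 5 Relation with cuts and codes

**Theorem 5.1.** *Fix $2\le k<d$ and $\lambda\ge1$. There are constants $\beta$ and $C$ with the following property. Suppose that $(\gamma(V),\lambda)$-reconstructions can be computed in polynomial time for $b=\beta a$, where $\gamma$ is nondecreasing. Then, on instances of size $N$, one can estimate in polynomial time, within a factor $C\gamma(N^C)^2$, the optimum of*

*(i) Min-UnCut, if $k=d-1$;*

*(ii) the nearest codeword problem, if $k\le d-2$.*

The hardness statements of the abstract follow from this theorem and §2.3.

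### 5.1 From cycles to point clouds

Let $K$ be a finite set of $k$-faces of the unit cubical grid. A *cycle* is a set of faces with zero boundary mod $2$. Given $G\subset K$ that is not a cycle, put
$$\omega=\min\{|T\triangle G|:\ T\subset K\text{ is a cycle}\}\ge1.$$

Fix constants $\tau_0\le1$ and $w_0$, depending only on $d$. Call a cycle $T$ *roundable* if, for every integer $\rho\ge w_0$, there is a closed manifold $M_T$ of reach at least $\tau_0$ that coincides with the dilate $\rho T$ outside the $w_0$-neighborhood of the $(k-1)$-faces of $\rho T$. The empty cycle is roundable by convention.

**Proposition 5.2.** *Suppose that every cycle in $K$ is roundable. Let $\rho$ be a multiple of $20$ with $\rho\ge C|K|$. In time polynomial in $\rho$, one can construct a finitely supported measure $\mu$, of mass at most $C\rho^d|K|$, with the following property. For $\tau=\tau_0$, $a=1$ and $b=\beta$, and with measures of mass $|\mu|$ in place of probability measures,*
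$$c\,\rho^k\omega\le\inf_{\mathcal M_k(\tau/\lambda,a/\lambda,\lambda b)}W_2^2(\mu,\cdot)\le\inf_{\mathcal M_k(\tau,a,b)}W_2^2(\mu,\cdot)\le C\rho^k\omega .$$
*Here $\beta$ depends only on $d$, and $c,C$ depend only on $d$ and $\lambda$.*

*Proof.* Place a $k$-sphere of radius $1$ at each point of $10\mathbb Z^d$ that is within $\rho/10$ of $\rho K$ and at distance at least $w_0+10$ from the $k$-skeleton of the dilated grid. Call their union the *dust*. Every point within $w_0$ of $\rho K$ has a dust sphere at bounded distance.

Let $\mu_0$ be carried by $\rho G$ and the dust. Its density is constant on each face and on each sphere, lies between a large constant $A$ and $2A$, and gives each of them rational mass. Let $\mu$ be a discretization with $W_2(\mu,\mu_0)\le1$. Since $\rho$ is large, it suffices to prove the bounds for $\mu_0$.

*Upper bound.* Let $T$ be an optimal cycle. The union of $M_T$ and the dust has reach at least $\tau_0$. Move the mass of $\rho G\setminus M_T$ to nearby dust spheres. Give $M_T\setminus\rho G$ the density $1$, taken from nearby dust spheres. For $A$ and then $\beta$ large, all densities stay in $[1,\beta]$. The cost is at most
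$$C\,\mathcal H^k(M_T\triangle\rho G)\le C(\rho^k\omega+\rho^{k-1}|K|)\le C\rho^k\omega.$$

*Lower bound.* Let $\hat\nu$ be a measure in the relaxed class, carried by $\hat M$. Put $\hat E=W_2^2(\mu_0,\hat\nu)$ and $\tau'=\tau_0/\lambda$. We may assume that $\hat E\le\rho^k|K|$, since $\omega\le|K|$.

For a $k$-face $\sigma$ of the dilated grid, let $\sigma^*$ be the dual $(d-k)$-cube of side $\rho$. Choose $v$ uniformly in $[-\rho/10,\rho/10]^d$, subject to all its coordinates lying in $[2,8]+10\mathbb Z$. Then $\sigma^*+v$ stays at distance at least $1$ from the dust, and at least $0.4\rho$ from every $k$-face other than $\sigma$.

Almost surely, $\hat M$ is transverse to the translated dual grid. Define
$$T_v=\{\sigma:\ \hat M\text{ meets }\sigma^*+v\text{ in an odd number of points}\}.$$
This is a cycle, because $\hat M$ meets the boundary of each translated dual $(d-k+1)$-cube in an even number of points. Applying the area formula to the coordinate projections gives, for every Borel set $Y\subset\hat M$,
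$$\mathbb E\sum_\sigma\#\big(Y\cap(\sigma^*+v)\big)\le C\rho^{-k}\,\mathcal H^k(Y).\tag{8}$$
Let $Y_t$ be the part of $\hat M$ at distance at least $t$ from the support of $\mu_0$. The lower bound on the density gives $\mathcal H^k(Y_t)\le\lambda\hat E/t^2$.

If $\sigma\notin\rho K$, then $\sigma^*+v$ can meet $\hat M$ only in $Y_{\rho/4}$. By (8),
$$\mathbb P(T_v\not\subset\rho K)\le C\hat E/\rho^{k+2}\le C|K|/\rho^2\le1/3.$$

Next we bound $|T_v\triangle\rho G|$. If $\sigma\in T_v\setminus\rho G$, then $\sigma^*+v$ meets $Y_{c_0\tau'}$.

For $\sigma\in\rho G$, let $p$ be the point where $\sigma^*+v$ crosses $\sigma$. Call $p$ *bad* if the hypotheses of Lemma 2.1 fail at $p$ for the plane of $\sigma$, the manifold $\hat M$ and the reach $\tau'$. Near $p$, the support of $\mu_0$ is that plane. So, as in Proposition 4.1, a bad point has $e(B(p,2))\ge c$. By Fubini's theorem, the bad points have total area at most $C\hat E$. The expected number of faces with $p$ bad is therefore at most $C\hat E/\rho^k$.

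If $p$ is not bad and $\sigma^*+v$ misses $Y_{c_0\tau'}$, then Lemma 2.1 gives exactly one intersection point, so $\sigma\in T_v$. Together with (8), this yields
$$\mathbb E\,|T_v\triangle\rho G|\le C\hat E/\rho^k.$$
By Markov's inequality, some $v$ gives a cycle contained in $\rho K$ that satisfies three times this bound. Hence $\omega\le C\hat E/\rho^k$. ∎

After dividing all masses by $|\mu|$, the number $\Delta$ of a reconstruction estimates $\omega$ within a factor $C\gamma^2$. To prove Theorem 5.1, it remains to encode the two problems by pairs $(K,G)$ of polynomial size. We check in the Appendix that all cycles in the following two constructions are roundable.

### 5.2 Hypersurfaces

Take a non-bipartite graph on $\{1,\dots,N\}$. Put $L=2N^2$, $I_i=[2Li,2Li+L]$ and $I=[0,2LN+L]$. In $\mathbb R^3$, start with the solids
$$U_i=\big(I\times I_i\times[-1,0]\big)\ \cup\ \big(I_i\times I_i\times[0,L]\big)\ \cup\ \big(I_i\times I\times[L,L+1]\big).$$
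For each edge $ij$ with $i<j$, the box $I_j\times I_i\times[0,L]$ rests on $U_i$ and lies under $U_j$. Cut it into $L$ vertical slabs of unit thickness, and give these alternately to $U_i$ and $U_j$. If $d>3$, multiply everything by $[0,L]^{d-3}$. The interiors of the $U_i$ are disjoint and connected.

Let $K$ consist of the faces of all the $\partial U_i$, and let $G$ consist of the faces between consecutive slabs. Each edge of the graph contributes $(L-1)L^{d-1}$ faces to $G$. The rest of $K$ has $O(N^2L^{d-1})=O(L^d)$ faces.

A cycle $T\subset K$ bounds a finite union of cubes. This union contains each $U_i$ either entirely or not at all, so it defines a bipartition. Every bipartition arises in this way. The faces belonging to an edge lie in $T$ if the edge is cut, and are all missing from $T$ otherwise. Thus $\omega$ is within a constant factor of $L^d$ times the optimum of Min-UnCut. This proves Theorem 5.1(i). ∎

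### 5.3 Higher codimension

Let $A\xi=y$ be a solvable system with $p$ rows and $q$ columns, where $y\ne0$. Regard $y$ as column number $0$. We work in $\mathbb R^k\times\mathbb R\times\mathbb R\subset\mathbb R^d$.

Put $Q_i=[2i,2i+1]\times[0,1]^{k-1}$. Let $L=4pq$, $L_0=qL$, and $L_j=L$ for $j\ge1$. Column $j$ is represented by the solid comb
$$\big([0,L_j]\times[0,1]^{k-1}\times\{j\}\times[1,2]\big)\ \cup\bigcup_{i:\,A_{ij}=1}Q_i\times\{j\}\times[0,1].$$
Let $S_j$ be its boundary, with the tips $Q_i\times\{j\}\times\{0\}$ of the teeth removed. Row $i$ is represented by the tubes
$$H_{ij}=\partial Q_i\times[j-1,j]\times\{0\},\qquad1\le j\le q.$$
Let $K$ be the union of all the $S_j$ and $H_{ij}$, and let $G=S_0$.

Since $k\ge2$, each $S_j$ and each $H_{ij}$ is a connected manifold with boundary. So a cycle contains each of them either entirely or not at all. Let $\xi_j$ and $\zeta_{ij}$ be the corresponding indicators, with $\zeta_{i0}=\zeta_{i,q+1}=0$. The cycle condition is
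$$\zeta_{ij}+\zeta_{i,j+1}=A_{ij}\xi_j\qquad(1\le i\le p,\ 0\le j\le q).$$
It has a solution $\zeta$ exactly when $A(\xi_1,\dots,\xi_q)^{\mathsf T}=\xi_0y$.

If $\xi_0=0$, then $|T\triangle G|\ge qL$. If $\xi_0=1$, then $|T\triangle G|$ lies between $L$ and $CL$ times the weight of $(\xi_1,\dots,\xi_q)$. So $\omega$ is within a constant factor of $L$ times the optimum of the nearest codeword instance. This proves Theorem 5.1(ii). ∎

## 6 Discussion

For hypersurfaces, a sampling condition is not needed in order to have a guarantee. Every step of the reconstruction loses only a constant factor, except the choice of an inside and an outside. For $d\ge3$, that choice is as hard as Min-UnCut. In higher codimension, closing the holes of a manifold of dimension at least two is as hard as decoding a linear code.

Our constants are large, and some come from compactness arguments, so the algorithm is not meant to be implemented as it stands. Three questions remain. Can curves be reconstructed within a constant factor, with matchings in place of cuts? Can the upper bound on the density be dropped? Finally, our hard instances use the fact that transport over long distances is expensive. Does the problem become easier when the cost $|x-y|^2$ is truncated at the scale of the reach?

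## Appendix

**Proof of Lemma 2.1.** Let $q\in M'$ with $|q-p|\le c_0\tau$. By the hypothesis and (R2), the points of $M'$ within $c_0\tau$ of $q$ are within $O(c_0^2\tau)$ of both $p+T_pM$ and $q+T_qM'$. Since $M'$ contains a graph over a ball of $T_qM'$, these two planes make an angle $O(c_0)$.

Two points of $M'$ on the normal disk would give a chord orthogonal to $T_pM$. By (R2), this chord would make an angle $O(c_0)$ with $T_qM'$, where $q$ is one of its ends. This is impossible for small $c_0$.

For existence, take $q$ within $c_0^2\tau$ of $p$. The piece of $M'$ through $q$ is then a graph of slope $O(c_0)$ over a ball of radius $c_0\tau$ in $T_pM$ centered at $p$. So it meets the disk. ∎

**Proof of Lemma 3.5.** Consider a $C^1$-compact family of piecewise polynomial $C^1$ functions on a closed cube, and let $\epsilon>0$. Each function $f$ of the family has finitely many critical values. So there is a rational $t\in[0,\epsilon]$ such that $|f+t|+|\nabla f|>0$ on the cube. This condition is open in $f$. By compactness, there are a finite set of such numbers $t$ and a constant $\theta'>0$ such that every $f$ satisfies $|f+t|+|\nabla f|\ge\theta'$ for one of them.

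Let $\psi_u$ be translates of a piecewise polynomial $C^2$ bump, equal to $1$ on $u$ and supported in $2u$. We look for $\Psi=\sum t_u\psi_u$. Set $t_u=0$ whenever $|F_0|+|\nabla F_0|\ge1/8$ on $\bar u$. Color the other cubes by the parities of their coordinates, and treat the $2^d$ colors in turn.

At stage $j$, the current function on a cube of color $j$ belongs, up to translation, to a fixed compact family. The other bumps of that color vanish on this cube. So we can choose $t_u\in[0,\epsilon_j]$ to obtain a lower bound $\theta_j$ on it.

Take $\epsilon_1$ small, and each later $\epsilon_j$ so small that every earlier bound keeps half of its value and the required bound on $\Psi$ holds. All these constants depend only on $d$. Each choice of $t_u$ requires testing a bounded number of polynomial inequalities, of bounded degree, in $d$ variables. The last clause holds because only the bumps of the cubes in $3u$ are nonzero on $u$. ∎

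**The cycles of §5.2 and §5.3 are roundable.** First let $T=\partial U$, where $U$ is a finite union of unit cubes of $\mathbb R^{k+1}$. Let $\Gamma$ be the set of points of $\rho T$ near which $\rho T$ is not flat, and let $\Gamma'$ be its $3$-neighborhood in the maximum norm. Let $\varphi$ be a smooth product mollifier, even in each variable, with support $[-1,1]^{k+1}$ and positive in the interior. Put
$$F=\big(2\cdot\mathbf 1_{\rho U}-1+t\,\mathbf 1_{\Gamma'}\big)*\varphi .$$
Up to translation, the restrictions of $F$ to unit lattice cubes belong to a finite list that does not depend on $U$ or $\rho$.

Within distance $2$ of $\Gamma$, the term containing $t$ is the constant $t$. By Sard's theorem, we can choose an arbitrarily small $t$ that makes $0$ a regular value there, for the whole list at once. Farther from $\Gamma$, the remaining term is either $\pm1$ or a function of one coordinate with a nondegenerate zero on $\rho T$. So $0$ is a regular value there too, when $t$ is small.

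By (R4), $\{F=0\}$ has reach bounded below. It coincides with $\rho T$ beyond distance $4$ from $\Gamma$. This covers §5.2.

In §5.3, a cycle contains either zero or two of the pieces that meet along each sphere $\partial Q_i\times\{j\}\times\{0\}$. So it is the boundary of a union of solid combs joined by bars $Q_i\times\Upsilon$, where the $\Upsilon$ are planar paths with right-angled corners, disjoint for each fixed $i$.

Round each comb inside its own $(k+1)$-plane by the rule above. Along a bar, that rule gives the product of a rounded $\partial(\rho Q_i)$ with an interval. Continue this product along $\rho\Upsilon$, replacing each corner of the path by a quarter circle of radius $1$. Only finitely many local models occur, so the reach is again bounded below. ∎
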